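# A GAUSS–MARKOV THEOREM FOR QUASI-ESTIMATORS UNDER INDEPENDENT ERRORS OF UNKNOWN DISTRIBUTION AND VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasi-estimator offers $m$ alternative estimates and is charged the squared error of the best one. We study its worst-case risk, in units of the error variance, in linear regression. The errors are independent and centred, with a common unknown variance. Their distributions are otherwise arbitrary and need not coincide.

We prove that the risk never falls below an explicit positive function of the design, however large $m$ is. If the design keeps full rank after the deletion of any $d-1\ge4$ rows, this function is the limit of the minimax risk as $m\to\infty$, up to a relative error that is super-exponentially small in $d$.

For one linear function of the parameters, no finite amount of additional information can uniformly divide the least squares risk by more than $e=2.718\ldots$ This constant is sharp: the minimax ratio of the risks is $1/e+e^{-\Theta(m)}$, up to a term bounded by a constant times the largest leverage. For direct measurements these results also hold with identically distributed errors.

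## 1 Introduction

We work with the linear regression model
$$Y=X\beta+\varepsilon. \tag{1}$$
Here $X$ is a non-random $n\times k$ matrix of rank $k$ with rows $x_i^T$, and $\beta\in R^k$ is unrestricted. The errors $\varepsilon_i$ are independent, with $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma^2$. Neither $\sigma>0$ nor the distributions of the errors are known.

Denote by $b=(X^TX)^{-1}X^TY$ the least squares estimator (OLS-estimator), by $\delta=b-\beta$ its error, and by $\hat\varepsilon=Y-Xb$ the residuals. Let $H=X(X^TX)^{-1}X^T$. The diagonal elements $h_i$ of $H$ are the leverages, and $h=\max h_i$.

We estimate $G\beta$ for a given non-zero $q\times k$ matrix $G$. The quadratic risk of $Gb$ is $\sigma^2\sum\lambda_j$, where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $G(X^TX)^{-1}G^T$. With $|\cdot|$ the Euclidean norm,
$$\lambda_1=\max_{t\ne0}|Gt|^2/|Xt|^2. \tag{2}$$
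By the Gauss–Markov theorem no linear unbiased estimator has a smaller risk, whatever the error distribution (cf. [2], [3] on the role of linearity). Under multicollinearity, however, $\lambda_1$ is large.

Gordinsky [1] proposed to compute two alternative estimates and to choose between them with one bit of additional information. For normal errors and large $n-k$, the correct choice removes the fraction $2/\pi$ of the term $\sigma^2\lambda_1$. For other distributions he proved an improvement whose tuning constant depends on the distribution, and he examined robustness by simulation.

The same criterion with $m$ alternatives is now called list estimation [4]. Merhav [5] gives lower bounds for it in parametric models. In the normal location model with known variance, the minimax risk is a Gaussian quantization error and tends to zero like $m^{-2/k}$ (cf. [5]). Lists are also used against adversarial contamination (see e.g. [6]), which is a different problem.

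These results leave open what additional information is worth when, as in the Gauss–Markov theorem, the error distribution is not specified. Let us call any Borel maps $b_1,\dots,b_m:R^n\to R^q$ a *quasi-estimator with $m$ alternatives*, and put
$$\rho_m=\inf_{b_1,\dots,b_m}\ \sup\ \sigma^{-2}E\min_{j\le m}|b_j(Y)-G\beta|^2. \tag{3}$$
The supremum is over $\beta$, $\sigma$ and the error distributions. We write $\rho_m^{\rm iid}$ when the errors are required to be identically distributed. An estimator that receives $B$ bits, from any source, selects one of $2^B$ functions of $Y$. So $\rho_{2^B}$ is the best guarantee that $B$ bits can provide.

One remark on (3) will be used repeatedly: *the supremum does not change if we allow $E\varepsilon_i^2\le\sigma^2$.* Indeed, mix the law of $\varepsilon_i$, with weight $\alpha$, with a symmetric two-point law that brings its variance to $\sigma^2$. The new risk is at least $(1-\alpha)^n$ times the old one, and $\alpha>0$ is arbitrary. Identical laws remain identical.

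Our first result concerns the limit of $\rho_m$. Define
$$\Lambda=\sup_{t\in R^k}\frac{|Gt|^2}{\prod_{i=1}^n\left(1+(x_i^Tt)^2\right)}. \tag{4}$$
Let $d$ be the smallest number of non-zero coordinates of a vector $Xt\neq0$. Equivalently, $d$ is the smallest number of rows whose deletion lowers the rank. If every $k$ rows are linearly independent, then $d=n-k+1$. Put
$$r=\lfloor (d-1)/2\rfloor,\qquad \omega_r=\sum_{j>r}2^{(j-1)/2}/j!\,.$$
In Section 2 we prove that $\rho_m\ge\Lambda\ge\lambda_1/e$ for every design and every $m$, and that for $d\ge5$
$$\Lambda\le\lim_{m\to\infty}\rho_m\le(1+\omega_r)\Lambda. \tag{5}$$
For example, $\omega_r<10^{-5}$ when $d\ge19$.

Our second result gives the number of alternatives needed for one linear function $g^T\beta$. Scale $g$ so that $\lambda_1=1$, and let $a=X(X^TX)^{-1}g$ be the unit vector of least squares weights. In Section 3 we prove, for every design and every $m$, that
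$$\frac1e+c\Big(e^{-Cm}+\sum a_i^4\Big)\ \le\ \rho_m\ \le\ \frac1e+C\Big(e^{-cm}+\sum a_i^2h_i\Big), \tag{6}$$
where $c,C>0$ are absolute constants. For $k=1$ the two sums coincide.

The lower bounds use rare large errors. This device goes back to Bahadur and Savage [7]. It is used with Poisson laws in [8], where knowledge of the variance is also shown to matter. The main work here lies in the upper bounds, which must hold for all distributions at once. They use Hamming's packing argument [9] and a symmetrization in the manner of [10]. The constant $1/e$ has the same Poisson origin as in the anti-concentration inequalities of [11].

## 2 The limiting risk of quasi-estimators

Let $\mathcal M$ be the column space of $X$. For $v\in\mathcal M$ we have $v=Hv$, and therefore
$$v_i^2\le h_i|v|^2. \tag{7}$$
In particular, $d\ge1/h$.

**PROPOSITION 1.** *For every design and every $m$ we have $\rho_m\ge\Lambda\ge\lambda_1/e$. If $h<1$, then also $\Lambda\le\lambda_1(1-h)^{1/h-1}$.*

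**Proof.** Fix $t$, and put $v=Xt$ and $\beta=\sigma t$. Let the $Y_i$ be independent, with $Y_i=0$ with probability $1/(1+v_i^2)$ and $Y_i=\sigma(v_i+1/v_i)$ otherwise. Then $EY_i=\sigma v_i$. The variance is $\sigma^2$ if $v_i\neq0$, and is zero if $v_i=0$.

The event $Y=0$ alone contributes
$$\min_j|b_j(0)/\sigma-Gt|^2\Big/\prod(1+v_i^2)$$
to the normalized risk. Letting $\sigma\to\infty$ and maximizing over $t$, we obtain $\rho_m\ge\Lambda$.

Next take a maximizer of (2) with $|Xt|=1$. Since $\prod(1+v_i^2)\le e$, we get $\Lambda\ge\lambda_1/e$.

Finally, let $s=|v|^2$. By (7) and the concavity of the logarithm, $\prod(1+v_i^2)\ge(1+hs)^{1/h}$. The maximum of $\lambda_1s(1+hs)^{-1/h}$ is attained at $s=1/(1-h)$ and has the stated value. ∎

*Remark.* The discreteness of these laws is not essential. Add an independent $N(0,1)$ variable to each $Y_i$. On the event used in the proof, the law of $Y$ still does not depend on $\sigma$, and Fatou's lemma gives the same bound.

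In this example the loss arises when all residuals vanish. Let us show that enough alternatives remove every other source of loss.

**PROPOSITION 2.** *Let $d\ge2$. Then*
$$\lim_{m\to\infty}\rho_m\le\sup E\left[|G\delta|^2\,1\{\varepsilon\in\mathcal M\}\right], \tag{8}$$
*where the supremum is over independent centred errors with variances at most 1. The same holds for $\rho_m^{\rm iid}$, with the supremum restricted to identically distributed errors.*

**Proof.** For an integer $K$, take a finite $1/K$-net of the ball of radius $K$ in $R^q$ that contains $0$. Use the alternatives $Gb-|\hat\varepsilon|z$, with $z$ in the net. Their loss is homogeneous of degree two in $\varepsilon$, so we may take $\sigma=1$. The loss is at most
$$|\hat\varepsilon|^2/K^2+f_K(\varepsilon),\qquad f_K=|G\delta|^2\,1\{|G\delta|\ge K|\hat\varepsilon|\}.$$
The first term has expectation $(n-k)/K^2$. The functions $f_K$ are upper semicontinuous and decrease to the integrand in (8).

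If $f_K>0$, then by (2) the vector $\varepsilon/|\varepsilon|$ lies within $\sqrt{\lambda_1}/K$ of $\mathcal M$. Every unit vector of $\mathcal M$ has two non-zero coordinates. By compactness there are $K_0$ and $c_X>0$ such that, for $K\ge K_0$, the inequality $f_K>0$ forces two coordinates to satisfy $|\varepsilon_i|\ge c_X|\varepsilon|$. Independence and Chebyshev's inequality give
$$P(f_K>u)\le\binom n2\Big(\frac{\lambda_1}{c_X^2u}\Big)^2,\qquad K\ge K_0. \tag{9}$$
Thus the $f_K$ are uniformly integrable over all the laws considered.

Choose laws $P_K$ that come within $1/K$ of $\sup Ef_K$. Along a subsequence realizing $\limsup E_{P_K}f_K$, they converge weakly to a law $P$. Under $P$ the errors are independent and centred, with variances at most 1. They are identically distributed if they were so under each $P_K$.

For fixed $K'\ge K_0$, semicontinuity and (9) give, along this subsequence,
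$$\limsup E_{P_K}f_K\le\limsup E_{P_K}f_{K'}\le E_Pf_{K'}.$$
It remains to let $K'\to\infty$. ∎

To evaluate (8), we regard $\mathcal M$ as a code with minimum distance $d$.

**PROPOSITION 3.** *Let $d\ge5$. Then (5) holds.*

**Proof.** Fix a law allowed in (8). On $\mathcal M$ each coordinate is determined by the others. By independence, almost surely on the event $\varepsilon\in\mathcal M$, every $\varepsilon_i$ is an atom of its own law. The expectation in (8) is therefore the countable sum
$$\sum_v P(\varepsilon=v)\,|Gt|^2$$
over the vectors $v=Xt$ of positive probability.

For such a vector put $o_i=P(\varepsilon_i\ne v_i)/P(\varepsilon_i=v_i)$. Cantelli's inequality gives $P(\varepsilon_i=v_i)\le1/(1+v_i^2)$, that is, $o_i\ge v_i^2$.

Let $B_v$ be the event that $\varepsilon$ differs from $v$ in at most $r$ coordinates. Denoting by $s_j$ the $j$-th elementary symmetric polynomial, we have
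$$P(B_v)=P(\varepsilon=v)\sum_{j=0}^rs_j(o_1,\dots,o_n).$$
Since $2r<d$, the events $B_v$ are disjoint, and $\sum_vP(B_v)\le1$. Consequently
$$E\left[|G\delta|^2\,1\{\varepsilon\in\mathcal M\}\right]\le\sup_v\frac{|Gt|^2}{\sum_{j\le r}s_j(o)}. \tag{10}$$

Each fraction in (10) is at most $\Phi(t)=|Gt|^2/\sum_{j\le r}s_j$, where now $s_j=s_j(v_1^2,\dots,v_n^2)$. Suppose $Gt\ne0$. Since $r\ge2$ and $s_2>0$, the function $\Phi$ attains a maximum on the ray through $t$. Replace $t$ by this maximizer. Differentiation along the ray gives
$$1=\sum_{j=2}^r(j-1)s_j\ge s_2.$$

By Newton's inequalities (cf. [12]), the ratios $(j+1)s_{j+1}/s_j$ do not increase with $j$ as long as $s_j>0$. The first two are $s_1$ and $2s_2/s_1$, and their product is at most 2. Hence all ratios from the second on are at most $\sqrt2$, and $s_j\le s_12^{(j-1)/2}/j!$ for $j\ge1$. It follows that
$$\prod(1+v_i^2)=\sum_{j=0}^ns_j\le(1+\omega_r)\sum_{j\le r}s_j.$$
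Thus $\Phi(t)\le(1+\omega_r)\Lambda$. Propositions 1 and 2 complete the proof. ∎

For identically distributed errors the same argument identifies the intercept as the irreducible part.

**PROPOSITION 4.** *Let $d\ge5$, and suppose $Xt_0=(1,\dots,1)^T$ for some $t_0$. Put $\Lambda_0=|Gt_0|^2\,n^{-1}(1-1/n)^{n-1}$. Then*
$$\Lambda_0\le\lim_{m\to\infty}\rho_m^{\rm iid}\le\max\Big\{(1+\omega_r)\Lambda_0,\ \ \lambda_1r\Big/\binom{d-1}{r-1}\Big\}.$$

**Proof.** The number $\Lambda_0$ is the supremum in (4) over the multiples of $t_0$. For these multiples the errors in the proof of Proposition 1 are identically distributed. This gives the lower bound.

For a constant vector $v$, the preceding proof bounds the fraction in (10) by $(1+\omega_r)\Lambda_0$.

A non-constant $v\in\mathcal M$ differs from every constant vector in at least $d$ coordinates. At most one value has probability above $1/2$, so $o_i\ge1$ for at least $d$ indices. Therefore
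$$r\,s_r(o)=\sum_io_i\,s_{r-1}\big((o_j)_{j\ne i}\big)\ge\binom{d-1}{r-1}s_1(o).$$
Since $|Gt|^2\le\lambda_1|v|^2\le\lambda_1s_1(o)$, the fraction in (10) is at most the second term of the maximum. ∎

*Remark.* The barrier is caused by the unknown scale. If $\sigma$ is known and $d\ge2$, add the alternatives $Gb-\sigma z$ to those of Proposition 2. For $\sigma=1$ the loss is then at most $(|\hat\varepsilon|^2+1)/K^2+f_K1\{f_K>K^2\}$. By (9), the worst-case risk tends to zero.

## 3 A quasi-estimator with few alternatives and its properties

The size of the net in Section 2 depends on the design in an uncontrolled way. For one linear function we now construct a quasi-estimator whose constants are absolute.

Throughout this section $G=g^T$ and $\lambda_1=1$. Put
$$\kappa=\sum a_i^4,\qquad \bar h=\sum a_i^2h_i.$$
Since $a$ is a unit vector of $\mathcal M$, inequality (7) gives $\kappa\le\bar h\le h$.

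Let $Z_i=a_i\hat\varepsilon_i$ and $S=|Z|$. The statistic $S$ is the usual sandwich standard error (cf. [13]). Let $J$ be the first of the $Z_i$ with the largest modulus, and put
$$\hat\xi=S^2/J-J\qquad(\hat\xi=0\text{ if }Z=0).$$
For $K\ge1$, $0<\eta\le1/2$ and an integer $M\ge0$, consider the $4M+6$ alternatives
$$g^Tb-S\gamma,\quad g^Tb-\hat\xi-S\gamma,\qquad\gamma\in\Gamma=\{0\}\cup\{\pm2K(1-\eta)^j:0\le j\le M\}. \tag{11}$$

The second centre is aimed at the least favourable laws. Under them, when $N\ge1$ large errors occur, $N$ of the $Z_i$ are close to $J$ and the rest are close to zero. The error of $g^Tb$ is then close to $(N-1)J$.

By homogeneity we take $\sigma=1$. Introduce the unobserved quantities
$$U_i=a_i\varepsilon_i,\qquad\xi=g^T\delta=\sum U_i,\qquad T=|U|,\qquad W=|Z-U|.$$
They satisfy $E\xi^2=ET^2=1$ and $EW^2=\bar h$. Also $ES^2\le1$. The distance from the least favourable laws will be measured by
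$$\varphi=\min_{\pm}\sum_iE\min\{U_i^2,(U_i\pm1)^2\}\le1. \tag{12}$$
We have $\varphi>0$, because a centred variable with values in $\{0,1\}$ or in $\{0,-1\}$ vanishes.

Two auxiliary inequalities are needed.

**PROPOSITION 5.** *Let $V_1,\dots,V_n$ be independent. Put $D=|V|$ and $\zeta=\sum(V_i-EV_i)$, and suppose $0<ED^2<\infty$. Then*
$$E\frac{\zeta^4}{D^2+ED^2}\le24\,ED^2.$$

**Proof.** Let $V'$ be an independent copy of $V$. Put $\Delta=\sum(V_i-V_i')$ and $Q=|V|^2+|V'|^2$, and read $0/0$ as $0$. The Jensen and Cauchy–Schwarz inequalities give
$$\zeta^4\le\big(E[\Delta^2\mid V]\big)^2\le E[\Delta^4/Q\mid V]\,(D^2+ED^2).$$
Exchanging $V_i$ and $V_i'$ for any set of indices preserves both the joint law and $Q$. The average of $\Delta^4$ over all such exchanges is at most $3|V-V'|^4\le12Q^2$. Hence $E(\Delta^4/Q)\le12EQ=24ED^2$. ∎

**PROPOSITION 6.** *For every $K\ge1$,*
$$E\left[\xi^2\,1\{|\xi|>KT\}\right]\le e^{-1-\varphi}+49/K+3K\sqrt\kappa. \tag{13}$$

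**Proof.** We may assume $K\sqrt\kappa\le1/2$, since the left side is at most 1. We have
$$1-e^{-KT^2}\le\min(1,KT^2)\le(1+K)T^2/(1+T^2),$$
and therefore
$$\xi^2\,1\{|\xi|>KT\}\le\xi^2e^{-KT^2}+\frac{1+K}{K^2}\cdot\frac{\xi^4}{1+T^2}.$$
By Proposition 5 the last term has expectation at most $48/K$.

Put $y_i=1-e^{-KU_i^2}$, $p_i=Ey_i$, $\nu=\sum p_i$ and $\mu=\sum EU_iy_i$. Then $p=\max p_i\le K\sqrt\kappa$. Also $\sum|EU_iy_i|\le\sqrt\nu$ by the Cauchy–Schwarz inequality.

Reweight the law by $e^{-KT^2}$. The normalizing constant is $\prod(1-p_i)\le e^{-\nu}$, and the $U_i$ remain independent. Their new means are $-EU_iy_i/(1-p_i)$. Their new second moments are at most $2p_i/K$, because $xe^{-x}\le1-e^{-x}$. Thus
$$E\,\xi^2e^{-KT^2}\le e^{-\nu}\left[(|\mu|+2p\sqrt\nu)^2+2\nu/K\right]\le e^{-\nu}\mu^2+3p+1/K.$$

For either sign, $\min\{U_i^2,(U_i\pm1)^2\}\le(1-y_i)U_i^2+y_i(U_i\pm1)^2$. Summing the expectations, we obtain $\varphi\le1-2|\mu|+\nu$. Consequently
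$$e^{-\nu}\mu^2\le e^{1-\varphi}\big(|\mu|e^{-|\mu|}\big)^2\le e^{-1-\varphi}. \tag{14}$$
Adding the bounds gives (13). ∎

We can now prove the upper bound in (6). When $\varphi$ is not small, (13) suffices. When $\varphi$ is small, we show that the inaccuracy of the grid costs only a small multiple of $\varphi$, and that this is covered by the distance from the least favourable case.

**PROPOSITION 7.** *There are absolute constants $K$, $\eta$ and $C$ such that, for every design and all independent centred errors of common variance $\sigma^2$, the quasi-estimator (11) has risk at most*
$$\sigma^2\left(1/e+4K^2(1-\eta)^{2M}+C\bar h\right).$$
*In particular, the upper bound in (6) holds.*

**Proof.** In Steps 1–4, $C$ denotes absolute constants that do not depend on $K$, $\eta$ or $M$.

*Step 1. The grid.* Let $\ell(y)=\min_{\gamma\in\Gamma}(y-S\gamma)^2$. The loss is $L=\min\{\ell(\xi),\ell(\xi-\hat\xi)\}$. Put
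$$\tau=2K(1-\eta)^M,\qquad R=\tau^2S^2+4K^2W^2,$$
so that $ER\le\tau^2+4K^2\bar h$. For every real $y$,
$$\ell(y)\le R+\eta^2y^2+y^2\,1\{|y|>KT\}, \tag{15}$$
$$\ell(y)\le R+y^2-\tfrac34\min(y^2,T^2). \tag{16}$$

Indeed, if $|y|\le2KS$, then $\ell(y)\le\max(\eta^2y^2,\tau^2S^2)$, and both inequalities follow. If $|y|>2KS$, then
$$\ell(y)=(|y|-2KS)^2\le y^2-2S^2\le y^2-T^2+2W^2,$$
which gives (16). If in addition $|y|\le KT$, then $S<T/2$. Hence $W>T/2$ and $y^2\le4K^2W^2$. Together with $\ell(y)\le y^2$, this gives (15).

From (13) and (15) we obtain
$$E(L-R)\le\eta^2+e^{-1-\varphi}+49/K+3K\sqrt\kappa. \tag{17}$$

*Step 2. Nearly least favourable laws.* In Steps 2–4 suppose that $\varphi\le\varphi_0$ and $\kappa\le\varphi_0$, where $\varphi_0$ is a sufficiently small absolute constant. The loss is unchanged when $\varepsilon$ is replaced by $-\varepsilon$. We may therefore assume that the minimum in (12) is attained with $(U_i-1)^2$. Put
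$$I_i=1\{U_i>1/2\},\qquad V_i=U_i-I_i,\qquad N=\sum I_i,\qquad D=|V|.$$
Then $ED^2=\varphi$ and $D\le T$. Write $\varphi=\varphi'+\varphi''$, where $\varphi'=\sum EV_i^2I_i$.

From now on let $p_i=EI_i$, $\nu=\sum p_i$ and $\mu=\sum EU_iI_i$. We have
$$p_i\le4a_i^2\le\tfrac12,\qquad0\le EU_iI_i\le2a_i^2,\qquad\varphi=1-2\mu+\nu.$$
Minkowski's inequality gives $|1-\sqrt\nu|\le\sqrt\varphi$, so $|1-\nu|\le3\sqrt\varphi$. Finally, $EV_i=-p_i$, and hence
$$\xi=N-\nu+\zeta,\qquad\zeta=\sum(V_i-EV_i),\qquad E\zeta^2\le\varphi. \tag{18}$$

*Step 3. The event $N=0$.* Its probability is at most $e^{-\nu}$, and conditionally on it the $U_i$ are independent. Since $1/(1-p_i)\le1+8a_i^2$, the conditional mean of $\xi$ has modulus at most $\mu+16\kappa$. Its conditional variance is at most $\varphi''+8\kappa$.

Inequality (14) applies to the present $\mu$ and $\nu$, and $e^{-\nu}\le1/e+C\sqrt\varphi$. Therefore
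$$E\left[\xi^2\,1\{N=0\}\right]\le e^{-1-\varphi}+e^{-\nu}\varphi''+C\kappa\le\frac{1-\varphi'}e+C(\varphi^{3/2}+\kappa). \tag{19}$$

Let us obtain a corresponding gain in $\varphi''$ from (16). Define the event
$$A_i=\Big\{I_j=0\text{ for all }j\ne i,\quad\Big|1+\sum_{j\ne i}V_j\Big|\le\tfrac14,\quad\sum_{j\ne i}V_j^2\le1\Big\}.$$
It is independent of $U_i$. Its first condition has probability at least $e^{-\nu-16\kappa}$. The sum in the second condition has mean $p_i-\nu$ and variance at most $\varphi$. The third condition fails with probability at most $\varphi$. Hence $P(A_i)\ge1/4$ if $\varphi_0$ is small.

On $A_i\cap\{I_i=0\}$ we have $N=0$, and the number $u=1-U_i$ satisfies $u\ge\max(1/2,|U_i|)$. Thus $|\xi|\ge u-1/4\ge u/2$ and $T\le u+1\le3u$, so that $|\xi|\ge T/6$. It follows that
$$\min(\xi^2,T^2)\,1\{N=0\}\ge\frac1{36}\sum_iU_i^2(1-I_i)1_{A_i}.$$
The right side has expectation at least $\varphi''/144$. Together with (16) and (19), this yields
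$$E\left[(L-R)1\{N=0\}\right]\le1/e-\varphi/192+C(\varphi^{3/2}+\kappa). \tag{20}$$

*Step 4. The event $N\ge1$.* Here $T>1/2$, so $5T^2\ge1+D^2$. Put $D'=|Z-I|\le D+W$.

If $D'\le1/4$, the largest $|Z_i|$ occurs at an index with $I_i=1$. Then $|J-1|\le D'$ and $|S-\sqrt N|\le D'$, whence $|\hat\xi-(N-1)|\le CND'$. In this case take $y=\xi-\hat\xi$. If $D'>1/4$, take $y=\xi$.

In both cases $L\le\ell(y)$, and by (18)
$$|y|\le|1-\nu|+|\zeta|+CN\min(1,D+W).$$
Now (15) gives
$$L-R\le\eta^2y^2+\frac{5y^4}{K^2(1+D^2)}\le C(\eta^2+K^{-2})\Big[\varphi+\zeta^2+\frac{\zeta^4}{1+D^2}+N^4D^2+N^4W^2\Big].$$

The first three terms in the brackets have total expectation at most $26\varphi$, by (18) and Proposition 5. Since $E2^N\le e^\nu\le e^4$, independence gives
$$EN^4D^2\le\sum_iEV_i^2\;E(1+N-I_i)^4\le C\varphi.$$

For the last term, reweight the law by $2^N=\prod(1+I_j)$. The errors remain independent. Their new means have modulus at most $\sqrt{p_j}$, and their new second moments are at most 2. Hence
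$$E\Big[2^N\Big(\sum_jH_{ij}\varepsilon_j\Big)^2\Big]\le e^\nu(\nu+2)\sum_jH_{ij}^2\le Ch_i.$$
As $W^2=\sum_ia_i^2(H\varepsilon)_i^2$, we get $EN^4W^2\le C\bar h$. Thus
$$E\left[(L-R)1\{N\ge1\}\right]\le C(\eta^2+K^{-2})(\varphi+\bar h). \tag{21}$$

*Step 5. Choice of the constants.* By (20) and (21) there is an absolute constant $C_1$ such that, whenever $\varphi,\kappa\le\varphi_0$,
$$E(L-R)\le\frac1e-\varphi\Big(\frac1{192}-C_1\sqrt{\varphi_0}-C_1(\eta^2+K^{-2})\Big)+C_1\bar h. \tag{22}$$
We fix the constants in the following order.

1. Decrease $\varphi_0$ so that $C_1\sqrt{\varphi_0}\le1/400$, and put $\Delta_0=e^{-1}-e^{-1-\varphi_0}$.
2. Choose $\eta$ and $K$ with $C_1(\eta^2+K^{-2})\le1/400$ and $\eta^2+49/K\le\Delta_0/2$.
3. Choose $h_0\in(0,\varphi_0]$ with $3K\sqrt{h_0}\le\Delta_0/2$.

Let $\bar h\le h_0$. Use (22) if $\varphi\le\varphi_0$, and (17) otherwise. In both cases $EL\le1/e+C_1\bar h+ER$, as required. If $\bar h>h_0$, the assertion holds with $C\ge1/h_0$, because $g^Tb$ is one of the alternatives.

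For the upper bound in (6), take $M=\lfloor(m-6)/4\rfloor$ when $m\ge6$, and the OLS-estimator when $m<6$. ∎

It remains to show that the convergence cannot be faster than exponential.

**PROPOSITION 8.** *For every design and every $m$,*
$$e\rho_m\ge1+\tfrac3{25}\kappa+\tfrac1{150}\,20^{-20m}.$$
*If all the $a_i$ are equal, the same bound holds for $\rho_m^{\rm iid}$.*

**Proof.** Let $t=(X^TX)^{-1}g$, so that $Xt=a$ and $g^Tt=1$. Apply the proof of Proposition 1 with this $t$. Since $\ln(1+x)\le x-x^2/4$ on $[0,1]$, we obtain
$$e\rho_m\ge1+\kappa/4. \tag{23}$$
We claim also that
$$e\rho_m\ge1+20^{-20m}/6-3\kappa. \tag{24}$$
The proposition is the average of (23) and (24) with weights $24/25$ and $1/25$. For $\kappa>1/16$, (24) follows from (23), so assume $\kappa\le1/16$.

Let $z>0$ and $\nu=1+u$, where $u\in\{20^{-l}:1\le l\le10m\}$. Let the $Y_i$ be independent, with $Y_i=z/a_i$ with probability $\nu a_i^2\le1/2$ and $Y_i=0$ otherwise. This is model (1) with $\beta=z\nu t$ and with variances at most $\sigma^2=z^2\nu$. We have
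$$P_0=P(Y=0)\ge e^{-\nu-2\kappa}.$$

The probability that $Y_i$ is the only non-zero observation is at least $P_0\nu a_i^2$. The data on this event do not depend on $u$. Let $F_i$ be the set of the corresponding $m$ alternatives, divided by $z$. Indices with $a_i=0$ are omitted.

The $10m$ intervals $(1+0.1u,\,1+1.9u)$ are disjoint, and each $F_i$ meets at most $m$ of them. Averaging with the weights $a_i^2$, we find for every $z$ a value of $u$ such that
$$\sum_ia_i^2\,{\rm dist}(\nu,F_i)^2\ge0.9\,(0.9u)^2.$$

The alternatives at $Y=0$ do not depend on $z$. Hence, as $z\to\infty$, the normalized risk for this $u$ is at least
$$P_0(\nu+0.729u^2)-o(1)\ge e^{-1-2\kappa}e^{-u}(1+u+0.729u^2)-o(1).$$
For $u\le1/20$ we have $e^{-u}(1+u+0.729u^2)\ge1+u^2/6$. Since $u\ge20^{-10m}$, inequality (24) follows.

When the $a_i$ are equal, all the laws used are identical across observations. ∎

## 4 Consequences for two-stage estimation

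4.1 *Case study: direct measurements.*

Let $Y_i=\beta+\varepsilon_i$, with independent and identically distributed errors. Here $d=n$ and $\kappa=\bar h=1/n$. By Propositions 7 and 8, the best guaranteed ratio to the risk of the sample mean lies between
$$1/e+c(e^{-Cm}+1/n)\qquad\text{and}\qquad1/e+C(e^{-cm}+1/n).$$
For $n\ge5$, Propositions 3 and 4 show that its limit in $m$ is $(1-1/n)^{n-1}$, up to the factor $1+\omega_r$. For $n=20$ this limit is $0.3774$ to four decimals.

Under normality, the ratio obtained in [1] with two alternatives tends to $1-2/\pi=0.3633\ldots$ as $n\to\infty$. This is smaller than $1/e=0.3678\ldots$ So in large samples, what one bit achieves for normal errors cannot be guaranteed for all errors by any finite number of bits.

4.2 *Case study: multicollinearity.*

Take $G=I_k$, which is the criterion of [1]. Since $d\ge1/h$, Propositions 1 and 3 give, for $h\le1/5$ and uniformly in $k$,
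$$\lim_{m\to\infty}\rho_m=\lambda_1\left(1/e+O(h)\right).$$
Of the least squares risk $\sigma^2(\lambda_1+\dots+\lambda_k)$, enough additional information removes all the terms except the first. About the fraction $1/e$ of the first term remains.

This conclusion depends on allowing the error laws to differ. Suppose they are identical, the model has an intercept, $d\ge5$, and only the slopes are estimated. Then $Gt_0=0$, and by Proposition 4 the limiting risk, divided by $\lambda_1$, is exponentially small in $d$.

4.3 *Case study: two alternatives.*

For small leverages, one bit already gives a uniform gain, with a tuning constant that does not depend on the distribution.

**PROPOSITION 9.** *In the setting of Section 3, there are absolute constants $c_0,h_1>0$ such that, if $\bar h\le h_1$, the two alternatives $g^Tb\pm c_0S$ have risk at most $(1-c_0^2)\sigma^2$.*

**Proof.** Take $\sigma=1$, $K=500$ and $c_0=1/(4K)$. If $h_1$ is small, the right side of (13) is below $1/2$. Therefore
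$$K\,E|\xi|T\ge E\left[\xi^21\{|\xi|\le KT\}\right]\ge1/2.$$
Hence $E|\xi|S\ge1/(2K)-\sqrt{\bar h}\ge c_0$ for small $h_1$. The risk is $E(|\xi|-c_0S)^2\le1-2c_0^2+c_0^2$. ∎

## 5 Conclusion

For independent errors of unknown distribution and common unknown variance, a finite amount of additional information cannot bring the worst-case normalized risk below $\Lambda$. For $d\ge5$ this bound is reached in the limit, up to the factor $1+\omega_r$.

For one linear function and vanishing leverage, the limiting guaranteed gain over least squares is exactly the factor $e$. To bring the risk ratio within $\alpha$ of $1/e$, a number of alternatives of order $\ln(1/\alpha)$ is necessary and sufficient. This amounts to $\log_2\ln(1/\alpha)+O(1)$ bits as $\alpha\to0$.

The upper bounds assume, as in [1], that the best alternative is chosen. The lower bounds hold for every rule of choice. For small leverages they rely on strongly skewed laws, so narrower classes of errors can allow larger gains. We have not optimized the absolute constants, and the exact value of $\rho_2$ remains open.
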